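# A Sharp Coherence Threshold for Path Sparsity in Unrolled Networks of Unbounded Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Mardani et al. approximate the degrees of freedom (DOF) of a recurrent unrolled denoiser by its weighted path sparsity. Their guarantee requires incoherent weights and deteriorates exponentially with depth. This paper determines how much incoherence is needed when depth is unrestricted. Consider nonexpansive networks that repeat one symmetric ReLU unit with at most $m$ neurons, whose real weight vectors have squared norm at most $1/2$ and normalized coherence at most $\mu$. We prove that the worst-case error over all depths, signals and noise levels lies between $\Delta/24-1$ and $20\Delta+O(\log m)$, where $\Delta=\max\{m-3/(2\mu),0\}$. For $\mu=c/m$, the error is therefore $O(\log m)$ if $c\le 3/2$ and of order $m$ if $c>3/2$. The lower bound extends, up to a factor of two, to every estimator that sees only row norms and activation patterns. The threshold is not where the weight vectors can first become linearly dependent, which happens at $c\approx1$. We show that one dependence is harmless at every depth, whereas two suffice to break the formula.

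## 1 Introduction

Unrolled networks turn an iterative algorithm into a trainable architecture [2]. For Gaussian denoising, their risk can be assessed by Stein's unbiased risk estimator [3], whose DOF term is the trace of the end-to-end Jacobian.

Mardani et al. [1] propose to read this trace off the activation pattern. Let $\rho$ be the largest expected number of active neurons in a layer. Their Theorem 1 states that if distinct weight vectors have inner products at most $\epsilon\rho^{-3/2}$ in absolute value, with $\epsilon<1$, then weighted path sparsity approximates DOF within $(1+\epsilon)^T-1-\epsilon T$ at depth $T$. This is informative for shallow networks. A recurrent unit, however, can be iterated for as long as one likes, and it is natural to ask which coherence keeps the approximation valid at every depth.

The question is related to products of projections taken in arbitrary order. Meany's inequality [4] and its extension to repeated vectors [5] bound the norm of such a product through a Gram determinant. The estimates in [6, 7] depend on the angles between the subspaces. These bounds degenerate as the vectors approach linear dependence, and nearly parallel subspaces can indeed transport vectors in unexpected ways [8]. Our upper bound has to remain valid at a dependence.

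**Contributions.** Call a weight matrix *admissible* if its squared spectral norm is at most $2$ and its squared row norms are at most $1/2$. Let $\mathcal E(m,\mu)$ be the supremum of the approximation error over admissible networks with at most $m$ neurons and normalized coherence at most $\mu$, and over all depths, signals and noise levels. For $m\ge2$ and $0<\mu\le1$ we prove

$$
\frac1{24}\Big(m-\frac3{2\mu}\Big)_+-1\;\le\;\mathcal E(m,\mu)\;\le\;20\Big(m-\frac3{2\mu}\Big)_++C\log m. \tag{1}
$$

The result has three parts:

- A trace inequality for arbitrarily long products of projections that does not involve the smallest eigenvalue of the Gram matrix (Theorem 1).
- The upper bound in (1), which holds for each input separately (Theorem 2). Below the threshold, the error remains $o(m)$ without the restriction on row norms, provided the squared spectral norm stays below a fixed constant less than $2$ (Corollary 1).
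- Pairs of networks with equal row norms and, with high probability, equal activations, whose DOF differ by the lower bound in (1) (Theorem 3). These examples use unequal row norms within each network, very large depth and very small noise.

The number $3/2$ comes from Bukh and Cox [9], who found that the least coherence of $d+2$ unit vectors in $\mathbb R^d$ is asymptotically $3/(2d)$. We use their inequality and their extremal configuration. The new point is that the second linear dependence is exactly what separates success from failure.

Section 2 states the problem. Section 3 develops the upper bound and Section 4 the examples. Section 5 concludes, and the Appendix contains the proofs.

*Notations.* We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean or Frobenius norm and for cardinality, and $z_+=\max\{z,0\}$ entrywise. Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$. In matrix products, later layers stand on the left. The letter $C$ denotes absolute constants.

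## 2 Preliminaries and Problem Statement

### 2.1 Recurrent residual network

We use the model analyzed in [1, Section 3.1], with real weights. The observation is $y=x+v$, where $|x|=1$ and $v\sim\mathcal N(0,\sigma^2I_n)$. Given $W\in\mathbb R^{m\times n}$, the network computes

$$
x^0=y,\qquad x^t=x^{t-1}-W^\top(Wx^{t-1})_+,\qquad t=1,\dots,T .
$$

It is nonexpansive when $\|W\|^2\le2$. Neuron $i$ *fires* in layer $t$ if $(Wx^{t-1})_i>0$, and the diagonal $0/1$ mask $D_t$ records which neurons do. The Jacobian and the DOF are

$$
J_T=\prod_{t=1}^T(I-W^\top D_tW),\qquad \mathrm{DOF}=\mathbb E\operatorname{tr}J_T .
$$

Write the nonzero rows of $W$ as $\sqrt{b_i}\,u_i$ with $|u_i|=1$. Let $U$ have rows $u_i$, and put $G=UU^\top$, $\Gamma=WW^\top$ and $B=\operatorname{diag}(b_i)$. The *normalized coherence* is $\max_{i\ne j}|G_{ij}|$. For a set $S$ of neurons, $U_S$ and $G_S$ are the corresponding submatrices. The orthogonal projection onto $\operatorname{span}\{u_i:i\in S\}$ is $\Pi_S$, and $\Pi_S^\perp=I-\Pi_S$.

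### 2.2 Weighted path sparsity

Let $N_i$ be the number of layers in which neuron $i$ fires. The surrogate of [1] is $\mathrm{PS}=\mathbb E[\mathrm{ps}]$, where

$$
\mathrm{ps}=n+\sum_{\emptyset\ne\mathcal I\subseteq\{1,\dots,T\}}(-1)^{|\mathcal I|}\operatorname{tr}\Big(B^{|\mathcal I|}\prod_{t\in\mathcal I}D_t\Big)
=n-\sum_i\big[1-(1-b_i)^{N_i}\big].
$$

Expanding $J_T$ and cycling each trace gives

$$
\mathrm{err}:=\operatorname{tr}J_T-\mathrm{ps}=\operatorname{tr}\prod_t(I-\Gamma D_t)-\operatorname{tr}\prod_t(I-BD_t). \tag{2}
$$

This quantity is defined for any sequence of masks, and $\mathrm{DOF}-\mathrm{PS}=\mathbb E[\mathrm{err}]$. It depends on $W$ only through $\Gamma$. Taking $W=\Gamma^{1/2}$ shows that $|\mathrm{err}|\le2m$ whenever $\|W\|^2\le2$. Our goal is to estimate $\mathcal E(m,\mu)=\sup|\mathrm{DOF}-\mathrm{PS}|$.

## 3 Degrees of Freedom Analysis

We first remove the row norms from the problem. A *word* is a sequence $K_1,\dots,K_T$ of sets of neurons with $\|G_{K_t}\|\le11/6$. Its *letters* are the elements of $A=\bigcup_tK_t$, and its *product* is

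$$
P=M_T\cdots M_1,\qquad M_t=I-U_{K_t}^\top U_{K_t}.
$$

Each $M_t$ is a symmetric contraction. When $K_t$ is a singleton, $M_t$ is the projection onto a hyperplane.

**Lemma 1.** *Suppose that all $b_i\le1/2$, that the normalized coherence is at most $\mu$, and that $m\mu\le5/3$. For every sequence of masks there is a random word such that $\mathrm{err}=\mathbb E[\operatorname{tr}P-(n-|A|)]$.*

Below the threshold, at most one eigenvalue of $G$ can be very small. The first assertion of the next lemma is a spectral form of the inequality of [9]; see also [10].

**Lemma 2.** *The Gram matrix of $a\ge2$ unit vectors with coherence at most $\mu$ satisfies $\lambda_2\ge1+\mu-\frac23a\mu$. If $a\mu\le3/2$, then $\lambda_2\cdots\lambda_a\ge e^{-9/4}a^{-9}$.*

### 3.1 Linear products

In this subsection, $u_1,\dots,u_n$ is a basis of $\mathbb R^n$ consisting of unit vectors, and the word uses all $n$ letters.

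The depth $T$ says little about what a word can accomplish, so we introduce another measure of length. Put $\delta(S)=\det G_S$, with $\delta(\emptyset)=1$. This number lies in $(0,1]$ and does not increase when $S$ grows. A *window* $\Omega$ is an interval of steps, with letter set $A(\Omega)$ and product $P_\Omega$. Its *price* is $1$ if it consists of one step, and $1/\delta(A(\Omega))$ otherwise. Define

$$
\nu(\Omega)=\text{the least total price of a partition of }\Omega\text{ into windows}.
$$

Prices are monotone under inclusion. Hence $\nu$ is monotone, and it is subadditive over covers by windows.

A *trajectory* is a sequence $X_t=M_tX_{t-1}$ of vectors or matrices. It dissipates $d_t=|X_{t-1}|^2-|X_t|^2$ in step $t$, and $d(\Omega)=\sum_{t\in\Omega}d_t$ in a window. The next lemma shows that in a window with large $\nu$, a trajectory must at some moment be nearly orthogonal to many of the $u_i$.

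**Lemma 3.** *For every window $\Omega$ and every trajectory, there are sets $\emptyset=S_0\subset S_1\subset\dots\subset S_a=A(\Omega)$ with $|S_k|=k$, and steps $s_k\in\Omega$, such that*

$$
\delta(S_k)\,|\Pi_{S_k}X_{s_k-1}|^2\le196\,k^2\,\frac{d(\Omega)}{\nu(\Omega)},\qquad k=1,\dots,a .
$$

Conversely, a window with small $\nu$ can barely move a vector that is almost orthogonal to its letters.

**Lemma 4.** *For every window $\Omega$ and every $r\in\mathbb R^n$,*

$$
|P_\Omega r-r|\le50\,n\sqrt{\nu(\Omega)}\;|U_{A(\Omega)}r| .
$$

Both lemmas operate at the scale $1/\nu$, up to powers of $n$. When they are combined, $\nu$ cancels, and so does the smallest eigenvalue.

**Theorem 1.** *Let $\kappa=\lambda_2(G)\cdots\lambda_n(G)$. Every word that uses all $n$ letters, whatever its length, satisfies*

$$
|\operatorname{tr}P|\le C\log\frac{2n}{\min\{\kappa,1\}} .
$$

Letters in excess of $3/(2\mu)$ then cost a bounded amount each.

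**Lemma 5.** *If the basis has coherence at most $\mu\le1$, every word that uses all $n$ letters satisfies*

$$
|\operatorname{tr}P|\le4\Big(n-\frac3{2\mu}\Big)_++C\log(2n).
$$

### 3.2 Non-linear networks

Since the preceding bounds hold for all words, they apply to whichever masks the network produces.

**Theorem 2.** *Let $W$ be admissible, with normalized coherence at most $\mu\le1$. For every depth and every sequence of masks in which $a\ge1$ distinct neurons fire,*

$$
|\mathrm{err}|\le20\Big(a-\frac3{2\mu}\Big)_++C\log(2a).
$$

Taking expectations gives the upper bound in (1). The restriction on row norms can be removed at the cost of a weaker rate.

**Corollary 1.** *For each $L<2$ there is $\omega>0$ with the following property. If $\|W\|^2\le L$, the normalized coherence is at most $\mu$, and $1\le a\le3/(2\mu)$ distinct neurons fire, then at every depth*

$$
|\mathrm{err}|\le C(2a)^{1-\omega}\log(2a).
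$$

Theorem 2 does not use the bound of [1], and it does not replace that bound when $\epsilon T$ is small. It counts all neurons that ever fire, whereas [1] counts active neurons per layer.

## 4 Worst-Case Networks

Two questions remain.

*Q1. Can two linear dependences cause an error proportional to the width?*

*Q2. Can the required masks be generated by the ReLU recursion itself?*

### 4.1 Two dependences act as two stacks

The idea for Q1 is as follows. A group of almost dependent neurons that fires for a long time removes one extra direction, which we are free to choose. If that direction has geometrically varying coefficients, it gives access to other coordinates one at a time, like a stack. With two such directions, a perturbation of the input can be moved out of a neuron before it fires and moved back afterwards. Path sparsity counts the perturbation as erased.

The *schedule* of a neuron is the sequence $((D_t)_{ii})_{t\le T}$.

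**Lemma 6.** *Let $p,N\ge2$ be integers, let $\mu>1/(2p-1)$, and let $\tau>0$. There is a matrix $W$ with $3p+3N$ rows of squared norm $1/4$, with $\|W\|^2\le1$ and normalized coherence less than $\mu$, and a sequence of masks for which*

$$
\mathrm{err}>\frac{N+2}4-\tau .
$$

*The neurons follow at most $3N+1$ distinct schedules, each of which switches at most four times.*

### 4.2 Generating the masks

For Q2 we add neurons that keep time. They have small weights and receive large inputs, so they control the other neurons while contributing almost nothing to the error or the coherence.

**Lemma 7.** *Consider $k$ neurons with Gram matrices $\Gamma$ and $G$. Prescribe masks with at most $g$ distinct schedules, each switching at most four times. For all small $\eta>0$ there are a square matrix $W_\eta$ with $k+g+4$ rows and a unit vector $x_\eta$ such that:*

1. *All inputs near $x_\eta$ produce the same masks. These are the prescribed masks on the original $k$ neurons, and on the added neurons they depend only on the schedules.*
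2. *The squared row norms are $\Gamma_{ii}+\eta$ for the original neurons and $\eta$ for the added ones.*
3. *As $\eta\to0$, the two Gram matrices tend to $\Gamma\oplus0$ and $G\oplus I$, and $\mathrm{err}$ tends to its value for the original neurons.*

Lemmas 6 and 7 give the lower bound in (1), which is trivial when $m-3/(2\mu)<24$.

**Theorem 3.** *Let $0<\mu\le1$, $\Delta=m-3/(2\mu)\ge24$ and $\tau>0$. There are two admissible networks with at most $m$ neurons and normalized coherence at most $\mu$, each with a unit signal, that have the same dimension, depth, row norms and noise level, and satisfy the following.*

1. *The first network has $\mathrm{DOF}-\mathrm{PS}\ge\Delta/24-1$.*
2. *There is one sequence of masks that each network produces with probability at least $1-\tau$. The two values of DOF nevertheless differ by at least $\Delta/24-1$.*

Consequently, any function of the row norms and the observed masks misses the DOF of one of the two networks by at least $\Delta/48-1/2$, with probability at least $1-\tau$.

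The proof works equally well with $1/4$ replaced by any smaller squared row norm, which makes the unnormalized inner products used in [1] arbitrarily small. This is why a statement that is uniform in depth has to use normalized coherence.

## 5 Conclusions

For admissible recurrent networks of unrestricted depth, the worst-case error of path sparsity is at most logarithmic in the width up to coherence $3/(2m)$. Beyond that point it is proportional to the number of surplus neurons, up to an additive logarithm, and no other statistic of the activations and row norms avoids this loss.

We do not know whether the term $\log m$ in (1) can be replaced by a constant. Our examples are constructed rather than trained. It is open whether the threshold is the same for equal row norms or at a fixed signal-to-noise ratio.

## 6 Appendix

### 6.1 Proof of Lemma 1

We use systematic sampling [11]. Lay half-open intervals of lengths $b_1,\dots,b_m$ end to end, shift the integer lattice by a uniform random amount, and let $K$ index the intervals that contain a lattice point. Then $\Pr(i\in K)=b_i$ and $|K|\le\lceil m/2\rceil$. By Gershgorin's theorem, $\|G_K\|\le1+m\mu/2\le11/6$.

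For each layer $t$, intersect an independent copy of $K$ with the set of firing neurons to obtain $K_t$. Then $\mathbb EM_t=I-W^\top D_tW$, so $\mathbb EP=J_T$. Also $\Pr(i\notin A)=(1-b_i)^{N_i}$, so $\mathbb E[n-|A|]=\mathrm{ps}$. ∎

### 6.2 Proof of Lemma 2

Let $\Pi$ be the projection onto two lowest eigenvectors, and write $\Pi_{ij}=r_ir_j\cos(\theta_i-\theta_j)$ with $r_i\ge0$. After a common rotation of the angles, $\sum r_i\sin2\theta_i=0$. The vectors $(r_i)$ and $(r_i\cos2\theta_i)$ are orthogonal and have squared norms at most $2$. Bessel's inequality for the all-ones vector gives

$$
\Big(\sum r_i\Big)^2+\Big(\sum r_i\cos2\theta_i\Big)^2\le2a .
$$

For $t=|\cos\phi|$, the inequality $(t-\frac12)^2(1-t)(t+2)\ge0$ reads

$$
|\cos\phi|\le\tfrac23+\tfrac7{18}\cos2\phi-\tfrac1{18}\cos4\phi .
$$

Put $\phi=\theta_i-\theta_j$, multiply by $r_ir_j$ and sum. The last term contributes a nonpositive amount, so $\sum_{ij}|\Pi_{ij}|\le4a/3$. The entries of $(1+\mu)I-G$ are at most $\mu$ in absolute value. Hence

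$$
2(1+\mu-\lambda_2)\le\operatorname{tr}\big[\Pi((1+\mu)I-G)\big]\le\tfrac43a\mu .
$$

For the second assertion, take $\mu=3/(2a)$. Then $\lambda_2\ge1/a$ and $\sum(\lambda_i-1)^2\le9/4$. Since $\sum_{i\ge2}(\lambda_i-1)=1-\lambda_1\ge0$,

$$
-\log(\lambda_2\cdots\lambda_a)\le\sum_{i\ge2}(\lambda_i-1-\log\lambda_i).
$$

A term with $\lambda_i\ge1/2$ is at most $(\lambda_i-1)^2$. There are at most nine other terms, and each is at most $\log a$. ∎

### 6.3 Proof of Lemma 3

For $z=U_{K_t}X_{t-1}$ we have $d_t=2|z|^2-|U_{K_t}^\top z|^2\ge|z|^2/6$. Therefore

$$
|U_{K_t}X_{t-1}|^2\le6d_t,\qquad |X_t-X_{t-1}|^2\le11d_t. \tag{3}
$$

If $K_t\subseteq S$, step $t$ leaves $\Pi_S^\perp X$ unchanged and lowers $|\Pi_SX|^2$ by exactly $d_t$.

*Choice of a starting step.* We use the covering argument of the Hardy–Littlewood maximal inequality. Put $\theta=2d(\Omega)/\nu(\Omega)$, and call a window $\Omega'\subseteq\Omega$ *heavy* if $d(\Omega')>\theta\nu(\Omega')$. Suppose the heavy windows cover $\Omega$. A minimal subcover contains each step at most twice, so

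$$
2d(\Omega)\ge\sum d(\Omega')>\theta\sum\nu(\Omega')\ge\theta\nu(\Omega)=2d(\Omega).
$$

This is impossible. Hence some step $t_0$ lies in no heavy window.

Grow a window from $\{t_0\}$ to $\Omega$, adding one adjacent step at a time. List the letters $j_1,j_2,\dots$ in order of appearance, breaking ties arbitrarily, and put $S_k=\{j_1,\dots,j_k\}$. Let $s_k$ be the step that introduces $j_k$, and let $\Omega_k$ be the window just after $s_k$ is added.

The set $\Omega_k\setminus\{s_k\}$ is empty or is a window with letters in $S_{k-1}$. Thus $\nu(\Omega_k)\le2/\delta(S_{k-1})$. Since $\Omega_k$ is not heavy,

$$
\delta(S_{k-1})\,d(\Omega_k)\le2\theta. \tag{4}
$$

*Adding one letter.* Put $Y=X_{s_k-1}$, $\beta_k=|\Pi_{S_k}Y|$ and $\beta=|\Pi_{S_{k-1}}Y|$, with $\beta_0=0$. For $k\ge2$, the steps between the states $X_{s_{k-1}-1}$ and $Y$ lie in $\Omega_k$. All of them have letters in $S_{k-1}$, except possibly $s_k$, which is then adjacent to $Y$. By (3) and the sentence after it,

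$$
\beta\le\beta_{k-1}+(1+\sqrt{11})\sqrt{d(\Omega_k)} .
$$

This is trivially true for $k=1$ as well.

The next computation follows Meany's argument [4]. Write $u_{j_k}=w+qr$, where $w=\Pi_{S_{k-1}}u_{j_k}$, $r$ is a unit vector and $q>0$. Then $q^2=1-|w|^2=\delta(S_k)/\delta(S_{k-1})$. With $z=|u_{j_k}^\top Y|\le\sqrt{6d(\Omega_k)}$,

$$
q^2\beta_k^2=q^2\beta^2+|u_{j_k}^\top Y-w^\top Y|^2\le q^2\beta^2+(z+|w|\beta)^2\le(\beta+z)^2 .
$$

Since $1+\sqrt{11}+\sqrt6<7$, inequality (4) yields

$$
\sqrt{\delta(S_k)}\,\beta_k\le\sqrt{\delta(S_{k-1})}\,\beta_{k-1}+7\sqrt{2\theta}.
$$

Summing gives $\delta(S_k)\beta_k^2\le98k^2\theta$, as claimed. ∎

### 6.4 Proof of Lemma 4

For $|S|=k\ge2$, the arithmetic–geometric mean inequality bounds the product of the $k-1$ largest eigenvalues of $G_S$ by $(k/(k-1))^{k-1}<e$. Hence, for every nonempty $S$,

$$
\lambda_1(G_S)\ge\delta(S)/e. \tag{5}
$$

Let a vector trajectory enter $\Omega$ at $x$. Its displacement is $x-P_\Omega x=U^\top\xi(\Omega)$, where $\xi(\Omega)$ is the sum of the vectors $U_{K_t}X_{t-1}$, $t\in\Omega$, each extended by zeros. This vector is supported on $A(\Omega)$.

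Take a cheapest partition of $\Omega$ into windows $\Omega_l$. By optimality, $\nu(\Omega_l)$ equals the price of $\Omega_l$. We claim that

$$
|\xi(\Omega_l)|^2\le2500\,n^2\,\nu(\Omega_l)\,d(\Omega_l).
$$

For a single step this follows from (3), and for a window without letters it is trivial. Otherwise put $S=A(\Omega_l)$, so that $\nu(\Omega_l)=1/\delta(S)$. Lemma 3 gives $|\Pi_SX|^2\le196n^2d(\Omega_l)$ at some state of the window. Therefore $|\Pi_SX|^2\le197n^2d(\Omega_l)$ at both ends. The displacement lies in the range of $\Pi_S$, so its squared norm is at most $788n^2d(\Omega_l)$. The claim now follows from (5).

Summing over $l$ and using Cauchy–Schwarz together with $d(\Omega)\le|x|^2$, we obtain

$$
|\xi(\Omega)|\le50n\sqrt{\nu(\Omega)}\,|x| .
$$

Apply this to the reversed window, which has product $P_\Omega^\top$ and the same $\nu$. For every unit vector $x$,

$$
|\langle x,r-P_\Omega r\rangle|=|\langle x-P_\Omega^\top x,r\rangle|=|\langle\xi,Ur\rangle|\le50n\sqrt{\nu(\Omega)}\,|U_{A(\Omega)}r| . \qquad\blacksquare
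$$

### 6.5 Proof of Theorem 1

The trace depends only on $G$, so we take $U=G^{1/2}$. Put

$$
V=\nu(\{1,\dots,T\}),\qquad \tau=\frac{n^4}V,\qquad \eta=\frac1{71n^2\sqrt V},\qquad \gamma=\frac{\eta^2}n .
$$

Let $\tilde G=(1-\gamma)G+\gamma I$ and $\tilde U=\tilde G^{1/2}$. The rows $\tilde u_i$ of $\tilde U$ are unit vectors, and a tilde marks objects built from them. Since $G$ and $\tilde G$ commute,

$$
\|\tilde U-U\|\le\sqrt{\gamma\|G-I\|}\le\eta .
$$

Also $\|\tilde G_{K_t}\|\le11/6$, and hence $\|\tilde M_t-M_t\|\le3\eta\le1/n$.

*Step 1: a set of letters that contributes little.* Apply Lemma 3 to the whole word with $X_0=I$, for which the total dissipation is at most $n$. Let $k$ be the largest index with $\delta(S_k)\ge\tau$, and put $S=S_k$ and $s=s_k$. If there is no such index, put $k=0$, $S=\emptyset$ and $s=1$. In both cases $|\Pi_SX_{s-1}|\le14/\sqrt n$.

Rotate the word to $K_s,\dots,K_T,K_1,\dots,K_{s-1}$. Its product is $R=X_{s-1}M_T\cdots M_s$. We have $\operatorname{tr}R=\operatorname{tr}P$ and $|\Pi_SR|\le14/\sqrt n$. Every window of the rotated word has $\nu\le2V$.

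If $S\ne\emptyset$ and $x$ is a unit vector with $\Pi_Sx=0$, then $|\tilde U_Sx|\le\eta$. By (5), $\lambda_1(\tilde G_S)\ge\lambda_1(G_S)\ge\tau/e$. Thus $\|\tilde\Pi_S\Pi_S^\perp\|\le\eta\sqrt{e/\tau}\le1/n$, and

$$
|\operatorname{tr}(\tilde\Pi_SR)|\le\sqrt n\,|\Pi_SR|+n\|\tilde\Pi_S\Pi_S^\perp\|\le15 .
$$

If $k=n$, the proof is complete. Otherwise put $S^+=S_{k+1}$. Then $|\operatorname{tr}(\tilde\Pi_{S^+}R)|\le16$ and $\delta(S^+)<\tau$.

*Step 2: the remaining determinant.* The cofactors of a Gram matrix of unit vectors are at most $1$ in absolute value, because its adjugate is positive semidefinite with diagonal entries at most $1$. Integrating along the segment from $G$ to $\tilde G$ gives

$$
\det\tilde G_{S^+}\le\tau+n^2\gamma\le2\tau .
$$

The smallest eigenvalue of $\tilde G$ is at least $\gamma$, and the others satisfy $(1-\gamma)\lambda_i+\gamma\ge\lambda_i^{1-\gamma}$. So $\det\tilde G\ge\gamma\min\{\kappa,1\}$. It follows that

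$$
\Lambda:=\log\frac{\det\tilde G_{S^+}}{\det\tilde G}\le\log\frac{2\cdot71^2\,n^9}{\min\{\kappa,1\}}. \tag{6}
$$

This is where $V$ cancels.

*Step 3: the remaining letters.* Index the steps by their position in the rotated word. Order the letters $j\notin S^+$ by their first occurrence $t_j$, breaking ties arbitrarily. Apply Gram–Schmidt to the $\tilde u_j$ in this order, after the vectors indexed by $S^+$. This gives an orthonormal basis $(r_j)$ of the range of $\tilde\Pi_{S^+}^\perp$. Put

$$
q_j=\langle r_j,\tilde u_j\rangle>0,\qquad p_j^2=1-q_j^2,\qquad \ell_j^2=\sum_{i\ne j}\langle\tilde u_i,r_j\rangle^2,\qquad a_j=p_j+\sqrt2\,\ell_j .
$$

Since $\prod q_j^2=e^{-\Lambda}$, we have $\sum p_j^2\le\Lambda$. Bessel's inequality for each $\tilde u_i$ gives $\sum\ell_j^2\le\sum p_j^2$. Therefore $\sum a_j^2\le(1+\sqrt2)^2\Lambda$.

Define $t_j',r_j',q_j',p_j',\ell_j',a_j'$ in the same way, using last occurrences and reading the word backwards. The same bounds hold for them.

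Every letter $i$ that occurs before $t_j$ satisfies $\langle\tilde u_i,r_j\rangle=0$. By Lemma 4, the product of the steps before $t_j$ moves $r_j$ by at most $50n\sqrt{2V}\,\eta\le1/n$. Likewise, the transposed product of the steps after $t_j'$ moves $r_j'$ by at most $1/n$. Moreover,

$$
\tilde M_{t_j}r_j=(r_j-q_j\tilde u_j)-\sum_{i\in K_{t_j}\setminus\{j\}}\langle\tilde u_i,r_j\rangle\tilde u_i
$$

has norm at most $a_j$, and similarly $|\tilde M_{t_j'}r_j'|\le a_j'$. All steps are contractions, so

$$
|Rr_j|\le a_j+\frac2n,\qquad |\langle r_j',Rr_j\rangle|\le a_ja_j'+\frac4n. \tag{7}
$$

When $t_j<t_j'$, the second bound follows from the two norm estimates. When $t_j=t_j'=t$, it follows from

$$
\langle r_j',\tilde M_tr_j\rangle=\langle r_j'-q_j'\tilde u_j,\;r_j-q_j\tilde u_j\rangle-\sum_{i\in K_t\setminus\{j\}}\langle\tilde u_i,r_j'\rangle\langle\tilde u_i,r_j\rangle ,
$$

whose absolute value is at most $p_jp_j'+\ell_j\ell_j'\le a_ja_j'$.

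Finally, $|r_j-\tilde u_j|^2=2-2q_j\le2p_j^2$, and similarly for $r_j'$. Thus $|r_j-r_j'|\le\min\{2,\sqrt2(p_j+p_j')\}$. Writing $r_j=r_j'+(r_j-r_j')$ in the first argument and using (7) and Cauchy–Schwarz,

$$
|\operatorname{tr}(\tilde\Pi_{S^+}^\perp R)|\le\sum_j|\langle r_j,Rr_j\rangle|\le\sum_j\Big[a_ja_j'+\sqrt2(p_j+p_j')a_j+\frac8n\Big]\le13\Lambda+8 .
$$

Hence $|\operatorname{tr}P|\le13\Lambda+24$, and (6) finishes the proof. ∎

### 6.6 Proof of Lemma 5

Put $n_0=\lfloor3/(2\mu)\rfloor$ and $h=(n-n_0)_+$. A word whose letter set $S$ has at most $n_0$ elements has product $\Pi_S^\perp+E$, where $E=\Pi_SE\Pi_S$. Apply Theorem 1 and Lemma 2 on the range of $\Pi_S$, both to this word and to the word followed by its reverse. This gives

$$
|\operatorname{tr}E|\le H,\qquad |E|^2=\operatorname{tr}(E^\top E)\le H,\qquad H=C\log(2n). \tag{8}
$$

The case $h=0$ follows. Assume now that $h\ge1$.

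Let $t$ be the first step at which $K_1,\dots,K_t$ contain more than $n_0$ letters. Choose a set $S$ of exactly $n_0$ of these letters that includes all those occurring before $t$. Replace $K_t$ by $K_t\cap S$. This removes at most $h$ terms $u_iu_i^\top$ from one factor, so it changes the trace of the whole product by at most $h$. The product $P_1$ of the first $t$ steps now has letter set $S$, and $|P_1|^2\le h+H$ by (8).

In the original word, let $t'$ be the last step such that $K_{t'},\dots,K_T$ contain more than $n_0$ letters.

If $t<t'$, modify step $t'$ in the same way. The product $P_2$ of steps $t',\dots,T$ then satisfies $|P_2|^2\le h+H$. The steps in between are contractions, so

$$
|\operatorname{tr}P|\le2h+|P_1||P_2|\le3h+H .
$$

If $t\ge t'$, the steps after $t$ have a letter set $S'$ of size at most $n_0$. Write their product as $\Pi_{S'}^\perp+E$. We use three estimates.

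- By (8), $|\operatorname{tr}(EP_1)|\le|E||P_1|\le h+H$.
- The difference $\Pi_{S\cap S'}^\perp-\Pi_{S'}^\perp$ is a projection of rank at most $h$.
- Cyclic products of the projections $I-u_iu_i^\top$, $i\in S\cap S'$, converge to $\Pi_{S\cap S'}^\perp$. Thus $\Pi_{S\cap S'}^\perp P_1$ is a limit of products of words with letter set $S$. By (8), its trace is at most $h+H$ in absolute value.

Including the modification of step $t$, we obtain $|\operatorname{tr}P|\le4h+2H$. Since $h\le(n-3/(2\mu))_++1$, the lemma follows. ∎

### 6.7 Proofs of Theorem 2 and Corollary 1

Deleting the neurons that never fire does not change $\mathrm{err}$, so assume $m=a$. If $a\mu>5/3$, then $a-3/(2\mu)>a/10$, and the bound $|\mathrm{err}|\le2a$ suffices.

Otherwise apply Lemma 1 and fix one outcome of the random word. As in (2), the quantity $\operatorname{tr}P-(n-|A|)$ is a polynomial in the entries of $G_A$. When $G_A$ is nonsingular, it equals the trace of $P$ on the span of the letters, which Lemma 5 bounds. The singular case follows by replacing $G_A$ with $(1-\epsilon)G_A+\epsilon I$ and letting $\epsilon\to0$; this replacement preserves all hypotheses. Averaging over the word proves Theorem 2.

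For Corollary 1, assume $L\ge1$ and $m=a$. Fix the masks, and let $f(\theta)$ be the right side of (2) with $\Gamma,B$ replaced by $\theta\Gamma,\theta B$. This is a polynomial in $\theta$.

On the disc $|\theta-1/L|\le1/L$, the matrices $I-\theta\Gamma^{1/2}D_t\Gamma^{1/2}$ and $I-\theta BD_t$ are normal contractions. Hence $|f|\le2a$ there. For $0<\theta\le1/4$, the matrix $\sqrt\theta\,W$ is admissible, so $|f(\theta)|\le C\log(2a)$ by Theorem 2.

The point $1$ lies in the interior of the disc slit along $[0,1/4]$. Let $\omega>0$ be the harmonic measure of the slit at that point, which depends only on $L$. Since $\log|f|$ is subharmonic, the two-constants theorem [12] gives

$$
|f(1)|\le(C\log 2a)^\omega(2a)^{1-\omega}. \qquad\blacksquare
$$

### 6.8 Proof of Lemma 6

*Weights.* Put $\mu_0=1/(2p-1)$. The extremal configuration of [9] has Gram matrix

$$
G_0=(1+\mu_0)I_{3p}-\mu_0\,(2I_3-\mathbf 1_3\mathbf 1_3^\top)\otimes\mathbf 1_p\mathbf 1_p^\top .
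$$

Its diagonal entries are $1$ and its other entries are $\pm\mu_0$. Its eigenvalues are $0$ (twice), $3p/(2p-1)\le2$, and $1+\mu_0$. Let $c_1,\dots,c_{3p}$ span $H_0=\mathbb R^{3p-2}$ and have this Gram matrix. Let $\zeta,\zeta'$ be an orthonormal basis of $\ker G_0$.

Let $H_1$ have orthonormal basis $\{e_j,f_j,g_j:1\le j\le N\}$. For small $\epsilon>0$ put

$$
w=\sum_j\epsilon^{j}\,(e_j+g_j/\epsilon),\qquad w'=\sum_j\epsilon^{-j}\,(f_j+g_j/\epsilon).
$$

The unit vectors $u_i\in H_0\oplus H_1$ are the $3N$ basis vectors of $H_1$, together with the normalizations of the $3p$ vectors

$$
c_i+\beta(\zeta_iw+\zeta_i'w').
$$

We call the latter the *pool*. Combining these vectors with coefficients $\zeta$ and $\zeta'$ gives $\beta w$ and $\beta w'$. So for every $\beta>0$, the pool spans $H_0\oplus\operatorname{span}\{w,w'\}$.

For fixed $\epsilon$, the full Gram matrix tends to $G_0\oplus I$ as $\beta\to0$. Choose $\beta$ so small that the coherence is less than $\mu$ and $\|G\|\le3$. Put $W=U/2$.

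*Masks.* Define

$$
F_i=\{f_1,\dots,f_i\}\cup\{g_i\}\cup\{e_i,\dots,e_N\}.
$$

In *phase* $i$, every neuron outside $F_i$ fires in each of $\ell$ consecutive layers. Run the phases $1,2,\dots,N,\dots,2,1$. The pool has a single schedule, and every schedule switches at most four times.

Only $e_N$ and $f_1$ never fire. The number of neurons exceeds the dimension by $2$, so $\mathrm{ps}\to0$ as $\ell\to\infty$.

*The trace.* As $\ell\to\infty$, the product over phase $i$ converges to the orthogonal projection $Q_i$ onto

$$
\{x\in\operatorname{span}F_i:\ x\perp w,\ x\perp w'\}.
$$

Thus $\mathrm{err}\to\operatorname{tr}(R^\top R)=|R|^2$, where $R=Q_N\cdots Q_1$ does not depend on $\beta$.

The components of $\epsilon^{-i}w$ and $\epsilon^iw'$ in $\operatorname{span}F_i$ are

$$
e_i+g_i/\epsilon+O(\epsilon)\qquad\text{and}\qquad f_i+g_i/\epsilon+O(\epsilon).
$$

As $\epsilon\to0$, their span converges to $\operatorname{span}\{g_i,\,e_i-f_i\}$. Hence $Q_i$ converges to the projection onto

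$$
\operatorname{span}\{f_1,\dots,f_{i-1},\ e_i+f_i,\ e_{i+1},\dots,e_N\}.
$$

These limits preserve each space $\operatorname{span}\{e_j,f_j,g_j\}$. For $1<j<N$, their product sends

$$
e_j\mapsto(e_j+f_j)/2\mapsto f_j/2
$$

and annihilates $f_j$ and $g_j$. It therefore contributes $1/4$ to $|R|^2$. Each of $j=1$ and $j=N$ contributes $1/2$. So $|R|^2\to(N+2)/4$. Choosing first $\epsilon$, then $\beta$, and then $\ell$ proves the lemma. ∎

### 6.9 Proof of Lemma 7

The pre-activations $z(t)=Wx^t$ obey $z(t+1)=z(t)-WW^\top z(t)_+$. We first build a recursion of this form with a nonsymmetric matrix, and then make the matrix symmetric.

For each schedule $l$, choose a polynomial $\phi_l$ of degree at most $4$, with roots at half-integers, such that $\phi_l(t)>0$ exactly when the schedule fires in layer $t+1$, for $0\le t<T$. Introduce four *counters*

$$
c_1(t)=1,\qquad c_{r+1}(t+1)=c_{r+1}(t)+c_r(t)_+,\qquad c_{r+1}(0)=1\qquad(r=1,2,3).
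$$

They are positive for $t\ge0$, and $c_r$ is a polynomial of degree $r-1$. Hence there are coefficients $\alpha_{lr}$ with $\phi_l(t+1)-\phi_l(t)=\sum_r\alpha_{lr}c_r(t)$.

Introduce one *timer* $\psi_l$ for each schedule. Let $l(i)$ be the schedule of the original neuron $i$, and set

$$
\psi_l(t+1)=\psi_l(t)+\sum_r\alpha_{lr}c_r(t)_+,
$$

$$
z_i(t+1)=z_i(t)+\sum_r\alpha_{l(i)r}c_r(t)_++\sum_j\Gamma_{ij}\big[\psi_{l(j)}(t)_+-z_j(t)_+\big].
$$

Start from $\psi_l(0)=\phi_l(0)$ and $z_i(0)=\phi_{l(i)}(0)$. By induction the bracket vanishes, and $z_i(t)=\psi_{l(i)}(t)=\phi_{l(i)}(t)$. The original neurons therefore have the prescribed signs, and no coordinate is ever zero.

Collect all coordinates in a vector $Z(t)$, so that $Z(t+1)=Z(t)-YZ(t)_+$ for a fixed matrix $Y$. Give counter $r$ the level $r$, the timers the level $5$, and the original neurons the level $6$. Write $h_i$ for the level of coordinate $i$. With respect to the levels, $Y$ is block lower triangular, with diagonal blocks $0,\dots,0,\Gamma$.

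Let $\Gamma_\eta$ be the symmetric matrix that has the diagonal blocks of $Y+\eta I$ and the entries

$$
(\Gamma_\eta)_{ij}=\eta^{2(h_i-h_j)}Y_{ij}\qquad\text{for }h_i>h_j .
$$

Its block diagonal part is at least $\eta I$ and its other entries are $O(\eta^2)$. So it is positive definite for small $\eta$. Put $W_\eta=\Gamma_\eta^{1/2}$.

Assertion 2 and the limit of $\Gamma_\eta$ are immediate. Normalized inner products between different levels are $O(\eta)$, which gives the limit $G\oplus I$. The convergence of $\mathrm{err}$ for the fixed masks follows from (2).

It remains to check the masks. With $\Theta=\operatorname{diag}(\eta^{2h_i})$ we have $\Theta^{-1}\Gamma_\eta\Theta\to Y$. Let $x_\eta$ be the unit vector in the direction of $W_\eta^{-1}\Theta Z(0)$. Up to a positive factor, the rescaled pre-activations $\Theta^{-1}W_\eta x^t$ start at $Z(0)$ and follow the recursion with $Y$ replaced by $\Theta^{-1}\Gamma_\eta\Theta$. They converge to $Z(t)$ for each of the finitely many $t$. All signs are strict, so they are correct for small $\eta$ and for all inputs near $x_\eta$. ∎

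### 6.10 Proof of Theorem 3

Let $p$ be the least integer greater than $\frac1{2\mu}+\frac12$. Then $p\ge2$, $\mu>1/(2p-1)$ and $3p\le\frac3{2\mu}+\frac92$. Put $N=\lfloor(m-3p-5)/6\rfloor$. Then $N\ge(\Delta-14.5)/6$, so $N\ge2$ and

$$
\frac{N+2}4\ge\frac{\Delta-2.5}{24}>\frac\Delta{24}-1 .
$$

Take the weights and masks of Lemma 6 with $\mathrm{err}>\Delta/24-1$, and apply Lemma 7 with $g=3N+1$. For small $\eta$, the resulting network is admissible, has normalized coherence less than $\mu$, and has $3p+6N+5\le m$ neurons.

Apply Lemma 7 again, with the same masks and the same $\eta$, to orthogonal weights with $\Gamma=I/4$. These have $\mathrm{err}=0$ by (2). The two resulting networks have the same row norms and masks, and hence the same $\mathrm{ps}$. For small $\eta$, both the first network's value of $\mathrm{err}$ and the difference between the two values of $\operatorname{tr}J_T$ exceed $\Delta/24-1$.

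Give each network its own signal $x_\eta$, and let $\sigma\to0$. The prescribed masks occur with probability tending to one. Since $\operatorname{tr}J_T$ and $\mathrm{ps}$ are bounded, DOF and PS converge to their values for those masks. Both assertions therefore hold for small $\sigma$. ∎

## References

[1] M. Mardani, Q. Sun, V. Papyan, S. Vasanawala, J. Pauly and D. Donoho. Degrees of freedom analysis of unrolled neural networks. arXiv:1906.03742, 2019.

[2] K. Gregor and Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.

[3] C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 1981.

[4] R. K. Meany. A matrix inequality. *SIAM Journal on Numerical Analysis*, 1969.

[5] V. Patel, M. Jahangoshahi and D. A. Maldonado. An implicit representation and iterative solution of randomly sketched linear systems. arXiv:1904.11919, 2019.

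[6] C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516, 2019.

[7] H. H. Bauschke and T. T. Tung. Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces. arXiv:2602.00544, 2026.

[8] E. Kopecká and A. Paszkiewicz. Strange products of projections. arXiv:1508.05029, 2015.

[9] B. Bukh and C. Cox. Nearly orthogonal vectors and small antipodal spherical codes. *Israel Journal of Mathematics*, 2020.

[10] V. Sivashankar, Q. Tang and T. Wakhare. Graph eigenvalues and projection constants. arXiv:2608.02429, 2026.

[11] W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 1949.

[12] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
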